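# Scale-Free Bounds for Random Projections of Closed Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

A random projection to enough dimensions nearly preserves all distances between points of a manifold. The usual bounds on that dimension depend on a worst-case length, such as the reach, and so can be spoiled by one tiny feature. For a compact connected $C^2$ submanifold of dimension $d$ without boundary, this paper shows that $O(\epsilon^{-2}(d+\log(2+K^d+E)+\log(1/\delta)))$ dimensions give relative error $\epsilon$ with probability $1-\delta$. Here $K$ and $E$ are scale-invariant integrals: a Lorentz norm of the curvature, and an energy of the pairs of points that are much closer in space than along the manifold. Up to an absolute constant, the bound is never larger than the bound in terms of volume and reach, and it can be smaller by an arbitrarily large factor. The logarithmic dependence on each of $K^d$ and $E$ is optimal in the worst case.

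## 1 Introduction

Random projection reduces the dimension of a data set without looking at it. Johnson and Lindenstrauss [JL84] showed that the distances among $n$ points survive projection to a dimension logarithmic in $n$. When the data lie on a manifold, geometric properties of the manifold take the place of $n$, and one wants to know which properties matter.

Clarkson [Cla08] proposed that averages over the manifold should replace extreme values. His bound goes part of the way, but it retains two worst-case thresholds, and correction factors defined by covering numbers. Later work improved the dependence on the accuracy, but also relies on worst-case quantities. This paper gives a bound, for manifolds without boundary, in which the manifold enters only through its dimension and two integrals.

The terminology follows [Cla08]. A *$k$-map* is $\sqrt{m/k}$ times the orthogonal projection of $\mathbb R^m$ onto a uniformly random $k$-dimensional subspace. A linear map $\mathbf P$ *$\epsilon$-isometrizes* a set $S$ if
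$$(1-\epsilon)\|x\|\le\|\mathbf Px\|\le(1+\epsilon)\|x\|\qquad\text{for all }x\in S.$$
It *$\epsilon$-embeds* $S$ if it $\epsilon$-isometrizes the set $S-S$ of *chords*.

A *closed $d$-manifold* will mean a compact connected $C^2$ submanifold $\mathcal M\subset\mathbb R^m$ of dimension $d\ge1$, without boundary. Its geodesic distance is $D$. The measure $\mu$ is $d$-dimensional volume divided by the volume of the unit $d$-ball, so a flat ball of radius $r$ has measure $r^d$. The *reach* $\rho$ is the largest number such that every point at distance less than $\rho$ from $\mathcal M$ has a unique nearest point on $\mathcal M$.

Baraniuk and Wakin [BW09] bounded the projection dimension using the volume, the reach and the ambient dimension $m$, among other quantities. Agarwal, Har-Peled and Yu [AHPY07] treated curves and certain surfaces. Clarkson removed $m$ and proved the following.

**Theorem 1.1.** ([Cla08, Theorem 1.6]) *A smooth orientable closed $d$-manifold whose factors $\psi_{\rm II},\psi_{\rm III}$ are monotone is $\epsilon$-embedded with probability at least $1-\delta$ by a $k$-map with*
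$$k=O\Big(\epsilon^{-2}\Big(d\log\tfrac1\epsilon+\log\tfrac1\delta+\log\big(\mu_{\rm II}\psi_{\rm II}^d(\tau^{-d}+\omega^{-d})+\mu_{\rm III}\psi_{\rm III}^d\big)\Big)\Big).$$

Here $\mu_{\rm II}$ and $\mu_{\rm III}$ are the volumes of $\mathcal M$ in two curvature-based metrics $D_{\rm II}$ and $D_{\rm III}$, and the factors $\psi$ convert these volumes into covering numbers. Chords shorter than the threshold $\tau$ are nearly tangent. Below the threshold $\omega$, tangent flats approximate $\mathcal M$ to second order.

Eftekhari and Wakin [EW15] obtained a bound using only dimension, volume and reach. Dirksen [Dir16] removed its $\log(1/\epsilon)$ term, and Iwen, Schmidt and Tavakoli [IST21] allowed a boundary. For closed manifolds, the best general bound of this kind that I know is the following.

**Theorem 1.2.** ([Dir16], [IST21, Theorems 1.1 and 4.5]) *A smooth closed $d$-manifold is $\epsilon$-embedded with probability at least $1-\delta$ by a scaled Gaussian matrix with $k$ rows, where*
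$$k=O\big(\epsilon^{-2}\big(d+\log(2+\mu(\mathcal M)/\rho^d)+\log\tfrac1\delta\big)\big).$$

The reach can be small for two reasons: high curvature at some point, or a narrow bottleneck [AKC+19]. Each will be replaced by an integral. Let $\mathrm{II}_x$ be the second fundamental form at $x$, and let $\kappa(x)$ be the maximum of $\|\mathrm{II}_x(v,v)\|$ over unit tangent vectors $v$. Call $(x,y)$ a *bottleneck pair* if $D(x,y)>2\|x-y\|$. The *bottleneck energy* is
$$E:=\iint_{D(x,y)>2\|x-y\|}\frac{d\mu(x)\,d\mu(y)}{\|x-y\|^{2d}}.$$
A simple form of the new bound uses an ordinary moment of the curvature.

**Theorem 1.3.** *A closed $d$-manifold is $\epsilon$-embedded with probability at least $1-\delta$ by a $k$-map with*
$$k=O\Big(\epsilon^{-2}\Big(d+\log\Big(2+\mu(\mathcal M)\int\kappa^{2d}d\mu+E\Big)+\log\tfrac1\delta\Big)\Big).$$

The full result dispenses with the volume too. It uses the Lorentz $L^{d,1}$ norm of the curvature,
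$$K:=\int_0^\infty\mu\{\kappa>t\}^{1/d}\,dt .$$

**Theorem 1.4.** (main theorem) *A closed $d$-manifold is $\epsilon$-embedded with probability at least $1-\delta$ by a $k$-map with*
$$k=O\big(\epsilon^{-2}\big(d+\log(2+K^d+E)+\log\tfrac1\delta\big)\big).$$
*The constant is absolute. If only the lengths of curves on $\mathcal M$ are to be preserved within a factor $1\pm\epsilon$, then $E$ can be omitted.*

For a closed curve, $K$ is half the total curvature, and $E$ is at most a third of O'Hara's knot energy [OH91], taken in the form $\iint(\|x-y\|^{-2}-D(x,y)^{-2})$ with respect to arc length.

Theorem 1.4 contains the bound of Theorem 1.2. For smooth $\mathcal M$ we have $\kappa\le1/\rho$, and $D(x,y)\le2\|x-y\|$ whenever $\|x-y\|\le\rho/2$ [NSW08, Propositions 6.1 and 6.3]. Therefore
$$K^d\le\mu(\mathcal M)/\rho^d,\qquad E\le4^d\big(\mu(\mathcal M)/\rho^d\big)^2 .$$

The gain can be unbounded. Appendix A describes a slightly flattened unit sphere with $n$ bumps of radius $r$, pointing in orthogonal directions. As $r\to0$, the bounds of Theorems 1.1 and 1.2 both diverge. For fixed $d$ and $\delta$, Theorem 1.4 gives $O(\epsilon^{-2}\log n)$ whatever $r$ is, and this is the correct order.

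Neither integral can be dropped. Call a manifold *$n$-hard* if the following holds for every $\epsilon\le\epsilon_0$: once enough zero coordinates are appended to $\mathbb R^m$, a $k$-map that $\epsilon$-embeds it with probability at least $1/2$ must have $k\ge c\epsilon^{-2}\log n$. Here $c$, $\epsilon_0$, and $n_0$ below are suitable positive absolute constants.

**Theorem 1.5.** *For every $d$ there is a constant $C_d$ such that, for all $n\ge n_0$, there are smooth $n$-hard closed $d$-manifolds of each of the following kinds:*

*(a) $E=0$ and $K^d\le C_dn$;*

*(b) $K\le C_d$ and $E\le C_dn^4$;*

*(c) $E=0$ and $\int\kappa^d\,d\mu\le C_d$, provided $d\ge2$.*

So the terms $\log K^d$ and $\log E$ are optimal in the worst case up to an absolute factor, once they are large in terms of $d$. Part (c) shows that the $L^d$ norm, which is also scale-invariant and is at most $K$, cannot replace $K$ when $d\ge2$.

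Theorem 1.1 can be better than Theorem 1.4 on a long cylinder, where $K$ grows with the length. The proof, however, passes through a more general statement, Theorem 4.5, which covers that case. When $\tau$ is defined by low-curvature or planar curves, Theorem 4.5 also recovers Clarkson's bound (§4.3). His further allowance for nearly planar curves is not treated here.

The proof has two geometric steps. First, the tangent spaces have $r$-covers of size $(96K/r)^d$ for every $r\le1$, with no correction factor. Second, one can add $2^{O(d)}(E+K^{3d})$ straight segments to $\mathcal M$ so that any two of its points are joined by a path at most ten times as long as their chord. Every unit chord is then a bounded combination of tangent vectors and segment directions, so no threshold between short and long chords is needed.

Several ideas are borrowed. The inequality behind both steps is proved by the first-variation method of Allard [All72] and Michael and Simon [MS73], arranged to give a constant independent of $d$ and $m$. The role of $L^{d,1}$ in controlling the oscillation of functions on $\mathbb R^d$ comes from Stein [Ste81] and Kauhanen, Koskela and Malý [KKM99]. The alternative that a ball has either large volume or large curvature is modeled on Topping's [Top08]. The segments are chosen in the spirit of well-separated pair decompositions [CK95]. Preserving curve lengths by covering tangent spaces appears in [Cla08, Ver11, Dir16].

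### 1.1 Notation

Throughout, $\epsilon,\delta\in(0,1)$, and the constants in $O(\cdot)$ are absolute. An upper bound on $k$ means that every $k\le m$ that is at least the bound suffices. If the bound exceeds $m$, take $k=m$.

The set of normalized nonzero vectors of $S$ is $\mathbf U(S)$. The orthogonal projection onto the tangent space $T_x$ is $\Pi_x$, and matrix norms are operator norms. The open geodesic ball is $B(x,r)$. For measurable $h\ge0$ and $A\subset\mathcal M$, put
$$[h]:=\int_0^\infty\mu\{h>t\}^{1/d}dt,\qquad K(A):=[\kappa\mathbf 1_A].$$

## 2 Covers and Gaussian Width

The *Gaussian width* of $S\subset\mathbb R^m$ is $w(S):=\mathbb E\sup_{x\in S}\langle g,x\rangle$, where $g$ is a standard Gaussian vector. It is unchanged by taking the closed convex hull. The two lemmas of this section are standard.

**Lemma 2.1.** *A set $S$ of unit vectors is $\epsilon$-isometrized with probability at least $1-\delta$ by a $k$-map with $k=O(\epsilon^{-2}(w(S)^2+1+\log(1/\delta)))$.*

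*Proof.* Let $G$ be a $k\times m$ standard Gaussian matrix. By Gordon's theorem [Gor88] and Gaussian concentration,
$$\Pr\Big\{\sup_{x\in S}\big|\|Gx\|-\sqrt k\big|>w(S)+1+t\Big\}\le2e^{-t^2/2}.$$
Put $q:=1+\log(1/\delta)$. It follows that $\sup_S|\|Gx\|^2/k-1|$ has $L^q$ norm at most $2\Delta+\Delta^2$, where $\Delta=O((w(S)+\sqrt q)/\sqrt k)$.

The row space $F$ of $G$ is uniformly distributed. Let $\mathbf P$ be its $k$-map. By rotation invariance and a comparison of traces, $\mathbb E[G^TG\mid F]$ is $m$ times the projection onto $F$. Hence $\|\mathbf Px\|^2=\mathbb E[\|Gx\|^2/k\mid F]$. By Jensen's inequality, the same $L^q$ bound holds for $\sup_S|\|\mathbf Px\|^2-1|$. By Markov's inequality, this supremum exceeds $e(2\Delta+\Delta^2)$ with probability at most $e^{-q}\le\delta$. ∎

**Lemma 2.2.** *Let $S$ be a set of unit vectors and let $Y\ge1$. Suppose that for each $r\in(0,1]$, the set $S$ lies within distance $2r$ of a union of at most $Y/r^{2d}$ linear subspaces of dimension at most $2d+1$. Then $w(S)^2=O(d+\log Y)$.*

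*Proof.* Covering the unit ball of each subspace gives a $3r$-cover of $S$ with at most $Yr^{-2d}(3/r)^{2d+1}$ points. Dudley's inequality [Dud67] bounds $w(S)$ by a constant times
$$\int_0^1\sqrt{\log Y+(4d+1)\log(3/r)}\,dr=O\big(\sqrt{d+\log Y}\big).\qquad∎$$

## 3 Curvature and Volume

The mean curvature vector $H$, the trace of $\mathrm{II}$, has $\|H\|\le d\kappa$. For a Lipschitz field $V:\mathcal M\to\mathbb R^m$ on a closed manifold, the first-variation formula says that
$$\int\operatorname{div}_{\mathcal M}V\,d\mu=-\int\langle H,V\rangle\,d\mu.\tag{1}$$

**Lemma 3.1.** *Let $\phi\ge0$ be Lipschitz on a closed $d$-manifold $\mathcal M$. Let $h\ge0$ be bounded and measurable, with $h\ge\|\nabla\phi\|+\kappa\phi$ almost everywhere on $\{\phi>0\}$. Then for all $p\in\mathbb R^m$ and $r>0$,*
$$\mu\{x:\|x-p\|<r\phi(x)\}\le(32\,r\,[h])^d .$$
*Consequently $\max\phi\le32[h]$.*

*Proof.* Take $p=0$. Put $v(x):=\|x\|/\phi(x)$, with $v=\infty$ where $\phi=0$, and define
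$$u_r:=(1-v/r)_+,\qquad F(r):=\int u_r^d\,d\mu,\qquad\theta(r):=F(r)^{1/d}/r,\qquad\Theta:=\sup_{r>0}\theta(r).$$
Both $F$ and $\theta$ are locally Lipschitz on $(0,\infty)$, and $\theta(r)\to0$ as $r\to\infty$. Also $\Theta<\infty$, because $u_r$ is supported in the Euclidean ball of radius $r\max\phi$, and $\mathcal M$ is a compact $C^2$ manifold. Since $u_{2r}\ge1/2$ on $\{v<r\}$,
$$\mu\{v<r\}^{1/d}\le2F(2r)^{1/d}\le4r\Theta.\tag{2}$$
For the first claim it therefore suffices to show that $\Theta\le8[h]$.

*A differential inequality.* Let $V(x):=u_r(x)^dx$. This field is Lipschitz, because $(x,s)\mapsto(1-\|x\|/(rs))_+^d\,x$ is continuous, has bounded derivatives on $\{\|x\|<rs\}$, and vanishes elsewhere. Discard the countably many $r$ for which $\mu\{v=r\}>0$.

Almost everywhere on $\{v<r\}$ we have
$$\langle x,\nabla v\rangle\le v+v^2\|\nabla\phi\|\le v+rv\|\nabla\phi\|.$$
Using also $\|x\|=v\phi$ and $u_r\le1$, we get on that set
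$$\operatorname{div}_{\mathcal M}V\ge d\,u_r^d-d\,u_r^{d-1}\frac vr-d\,u_r^{d-1}v\|\nabla\phi\|,\qquad-\langle H,V\rangle\le d\,u_r^{d-1}v\,\kappa\phi .$$
Differentiation under the integral gives $rF'(r)=d\int_{v<r}u_r^{d-1}(v/r)\,d\mu$. So (1) implies
$$d\cdot F(r)-rF'(r)\le d\int_{v<r}v\,u_r^{d-1}h\,d\mu .$$
Thus, for almost every $r$ with $F(r)>0$,
$$-\theta'(r)\le r^{-2}F(r)^{1/d-1}\int_{v<r}v\,u_r^{d-1}h\,d\mu.\tag{3}$$
Where $F(r)=0$, the function $\theta$ is at its minimum, so $\theta'(r)=0$ if the derivative exists.

*The case $d=1$.* Integrating (3) from any $r_0>0$ to infinity gives
$$\theta(r_0)\le\int_{0<v<\infty}vh\int_v^\infty r^{-2}\,dr\,d\mu\le\int h\,d\mu=[h].$$

*The case $d\ge2$.* Put $a(t):=\mu\{h>t\}^{1/d}$ and $R:=r\theta(r)=F(r)^{1/d}$. When $R>0$, let
$$J(r,t):=R^{1-d}\int_{\{v<r,\ h>t\}}u_r^{d-1}\,d\mu .$$
Since $v<r$ in (3), we have $-\theta'(r)\le r^{-1}\int_0^\infty J(r,t)\,dt$.

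Hölder's inequality and (2) give $J\le\min\{a,4r\Theta\}$. Moreover $J\le a^2/R$. When $a\ge R$, this follows from $J\le a$. When $a<R$, it follows from $u_r\le1$, which gives $J\le a(a/R)^{d-1}\le a^2/R$. Therefore, for almost every $r$,
$$-\theta(r)\theta'(r)\le\int_0^\infty\min\{4\Theta^2,\ a(t)^2/r^2\}\,dt .$$
Now $\int_0^\infty\min\{4\Theta^2,a^2/r^2\}\,dr=4\Theta a$. Integrating from $r_0$ to infinity gives $\theta(r_0)^2/2\le4\Theta[h]$. Taking the supremum over $r_0$ gives $\Theta\le8[h]$.

For the last claim, take $p\in\mathcal M$ with $\phi(p)>0$. As $r\to0$, the ratio $\mu\{\|x-p\|<r\phi(x)\}/r^d$ tends to $\phi(p)^d$. ∎

**Lemma 3.2.** *Every closed $d$-manifold has the following properties.*

*(a) If $A_1,\dots,A_n\subset\mathcal M$ are disjoint and measurable, then $\sum_iK(A_i)^d\le K^d$.*

*(b) The part of $\mathcal M$ in any open Euclidean ball of radius $r$ has measure at most $(32Kr)^d$. Also $K\ge1/32$.*

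*(c) Every geodesic ball $B=B(x,r)$ has $\mu(B)\ge(r/64)^d$ or $K(B)\ge1/64$.*

*Proof.* (a) Put $a_i(t):=\mu(A_i\cap\{\kappa>t\})^{1/d}$. By Minkowski's inequality,
$$\Big(\sum_i\Big(\int a_i\,dt\Big)^d\Big)^{1/d}\le\int\Big(\sum_ia_i^d\Big)^{1/d}dt\le K.$$

(b) Apply Lemma 3.1 with $\phi=1$ and $h=\kappa$.

(c) Apply it with $\phi=(1-D(x,\cdot)/r)_+$ and $h=(1/r+\kappa)\mathbf 1_B$. The result is
$$1/32\le[h]=\mu(B)^{1/d}/r+K(B).\qquad∎$$

## 4 Manifolds

In this section $\mathcal M$ is a closed $d$-manifold. Tangent vectors are treated first, and then chords that cross bottlenecks.

### 4.1 Tangent Vectors

An *$r$-cover of the tangent spaces* is a set of points $a_i\in\mathcal M$ such that every $x\in\mathcal M$ has $\|\Pi_x-\Pi_{a_i}\|\le r$ for some $i$.

**Lemma 4.1.** *For every $r\in(0,1]$, the tangent spaces have an $r$-cover of size at most $(96K/r)^d$.*

*Proof.* By polarization, $\|\mathrm{II}_x(v,v')\|\le\kappa(x)$ for unit tangent vectors $v,v'$. The derivative of $\Pi_x$ in the direction $v$ is $L+L^T$, where $L=\mathrm{II}_x(v,\Pi_x\,\cdot)$ maps the tangent space to the normal space. So this derivative has norm at most $\kappa(x)$.

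Suppose $a_1,\dots,a_n$ satisfy $\|\Pi_{a_i}-\Pi_{a_j}\|\ge r$ for $i\ne j$. Put
$$\phi_i(x):=\big(r/2-\|\Pi_x-\Pi_{a_i}\|\big)_+ .$$
The sets $A_i:=\{\phi_i>0\}$ are disjoint. We have $\phi_i\le1/2$, and $\|\nabla\phi_i\|\le\kappa$ almost everywhere. Lemma 3.1 with $h=\frac32\kappa\mathbf 1_{A_i}$ gives $r/2\le48K(A_i)$. By Lemma 3.2(a), $n\le(96K/r)^d$. A maximal family of such points is an $r$-cover. ∎

### 4.2 Chords Across Bottlenecks

Two geodesic balls of large volume that face each other across a bottleneck contribute a definite amount to $E$. Balls of small volume, such as pieces of thin tubes, may contribute almost nothing. They will be charged to $K$ instead.

Call a radius *dyadic* if it is an integer power of two. Call a geodesic ball $B$ *curved* if $K(B)\ge1/64$. By Lemma 3.2(a), a disjoint family of curved balls has at most $(64K)^d$ members.

**Lemma 4.2.** *There is a set $Z\subset\mathcal M$ of at most $(64K)^d$ points such that every curved ball $B(x,r)$ of dyadic radius has $D(x,z)<2r$ for some $z\in Z$.*

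*Proof.* Lemma 3.2(b) gives $K(B(x,r))\le32Kr\max\kappa$, so the radii of curved balls are bounded away from zero. Repeatedly choose a curved ball of least dyadic radius among those disjoint from the balls already chosen. This stops within $(64K)^d$ steps. Let $Z$ be the set of centers.

A curved ball $B(x,r)$ of dyadic radius meets some chosen ball. The first one it meets has radius at most $r$, because $B(x,r)$ was a candidate at that step. ∎

A *shortcut* is a straight segment with both endpoints on $\mathcal M$. A set of shortcuts *serves* a pair $x,y\in\mathcal M$ if $x$ and $y$ are joined by a path of length at most $10\|x-y\|$, made of curves in $\mathcal M$ and shortcuts from the set.

**Lemma 4.3.** *Some set of at most $2^{25d+3}(E+K^{3d})$ shortcuts serves all pairs of points of $\mathcal M$.*

*Proof.* For each dyadic $r$, let
$$Q_r:=\{(x,y): r\le\|x-y\|<2r,\ D(x,y)>10r\}.$$
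Choose a maximal subset $P_r\subset Q_r$ in which any two distinct pairs $(a,b)$ and $(a',b')$ satisfy
$$\max\{D(a,a'),D(b,b')\}\ge2r.\tag{4}$$
Take the segment $ab$ as a shortcut for every $r$ and every $(a,b)\in P_r$.

Given $x\ne y$, choose the dyadic $r$ with $r\le\|x-y\|<2r$. If $(x,y)\notin Q_r$, a geodesic serves the pair. Otherwise, maximality gives $(a,b)\in P_r$ with $D(x,a)<2r$ and $D(y,b)<2r$. The path from $x$ through $a$ and $b$ to $y$ then has length less than $6r$.

It remains to bound $\sum_r|P_r|$. Call a point $x$ *$r$-thin* if $\mu(B(x,r))<(r/1024)^d$.

*Pairs with no $r$-thin point.* Let $n_r$ be the number of these in $P_r$. By (4), their product sets $B(a,r)\times B(b,r)$ are disjoint. Each has measure at least $(r/1024)^{2d}$. Every $(x,y)$ in such a set has $\|x-y\|<4r$ and $D(x,y)>8r$, and so is a bottleneck pair. Summing a geometric series over dyadic $r$,
$$\sum_rn_r\le\iint_{D(x,y)>2\|x-y\|}\ \sum_{r>\|x-y\|/4}\Big(\frac{1024}r\Big)^{2d}d\mu(x)\,d\mu(y)\le2^{24d+1}E .$$

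*Pairs $(a,b)\in P_r$ in which $a$ is $r$-thin.* Since $\mathcal M$ is connected and $D(a,b)>10r$, there is a point $a^*$ with $D(a,a^*)=r/2$. The balls of radius $r/16$ about $a$ and $a^*$ lie in $B(a,r)$, so each has measure less than $((r/16)/64)^d$. By Lemma 3.2(c), both are curved.

Lemma 4.2 now gives $z,z^*\in Z$ with $D(a,z)<r/8$ and $D(a^*,z^*)<r/8$. Hence
$$r/4<D(z,z^*)<3r/4 .$$
For given $z$ and $z^*$, at most two dyadic $r$ satisfy this. Give the pair $(a,b)$ the label $(z,r)$. Then at most $2|Z|^2\le2(64K)^{2d}$ labels occur, over all scales.

Fix a label $(z,r)$. The first points of its pairs are within geodesic distance $r/4$ of each other. So by (4), the balls $B(b,r)$ about the second points are disjoint. They all lie in the Euclidean ball of radius $4r$ about $z$.

At most $(64K)^d$ of these balls are curved. By Lemma 3.2(c), each of the others has measure at least $(r/64)^d$, so by Lemma 3.2(b) there are at most $(2^{13}K)^d$ of them. Each label therefore belongs to at most $2(2^{13}K)^d$ pairs. This gives at most $2^{25d+2}K^{3d}$ pairs in all.

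The pairs in which $b$ is $r$-thin are counted in the same way. Adding the three counts proves the lemma. ∎

### 4.3 Combining the Chords

**Lemma 4.4.** *Let $A$ contain the unit tangent vectors of $\mathcal M$, and both unit directions of each shortcut in a given set. If those shortcuts serve $x\ne y$, then $(x-y)/\|x-y\|$ lies in $10\,\overline{\operatorname{conv}}\,A$.*

*Proof.* Parameterize the serving path from $y$ to $x$ by arc length. Its velocity lies in $A$ almost everywhere, and its length $\ell$ is at most $10\|x-y\|$. Integrating the velocity shows that $(x-y)/\ell\in\overline{\operatorname{conv}}\,A$. This convex set also contains $0$. ∎

The following theorem lets shortcuts be used together with Clarkson's covers by flats. Its treatment of chords longer than $\tau$ is his [Cla08, Lemma 4.1].

**Theorem 4.5.** *Let $\mathcal M$ be a closed $d$-manifold, and let $X\ge1$ and $\tau\in(0,\infty]$. Assume the following.*

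1. *For each $r\in(0,1]$, the tangent spaces have an $r$-cover of size at most $X/r^d$.*
2. *A set of $N$ shortcuts serves every pair with $\|x-y\|\le\tau$ whose chord is not parallel to a tangent vector of $\mathcal M$.*
3. *If $\tau<\operatorname{diam}\mathcal M$, then for each $r\in(0,1]$, the manifold lies within distance $r\tau$ of a union of at most $X/r^d$ affine subspaces of dimension at most $d$.*

*Then $w(\mathbf U(\mathcal M-\mathcal M))^2=O(d+\log(X+N))$, and $\mathcal M$ is $\epsilon$-embedded with probability at least $1-\delta$ by a $k$-map with*
$$k=O\big(\epsilon^{-2}\big(d+\log(X+N)+\log\tfrac1\delta\big)\big).$$

*Proof.* Let $A$ consist of the unit tangent vectors, the unit directions of the shortcuts, and the normalized chords of length greater than $\tau$. Fix $r\in(0,1]$.

The tangent vectors are within $r$ of at most $X/r^d$ tangent spaces. The shortcut directions lie on $N$ lines. A chord longer than $\tau$ is within $2r\tau$ of $F-F'$, for two of the affine subspaces $F,F'$ in assumption 3. Its normalization is then within $2r$ of the linear span of $F-F'$, which has dimension at most $2d+1$.

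Lemma 2.2 therefore applies to $A$ with $Y=X+N+X^2$. By Lemma 4.4, $w(\mathbf U(\mathcal M-\mathcal M))\le10\,w(A)$. Now apply Lemma 2.1. ∎

To recover Clarkson's bound, let $\tau$ be such that any two points within distance $\tau$ are joined on $\mathcal M$ by a smooth planar curve or by a curve of total curvature at most $1$. In the first case the chord is parallel to a tangent vector [Cla08, Lemma 4.5]. In the second, the curve has length at most $\|x-y\|/\cos1$. So assumption 2 holds with $N=0$.

Since $\|\Pi_x-\Pi_y\|\le D_{\rm III}(x,y)$, covers in the metric $D_{\rm III}$ give assumption 1. By [Cla08, Lemma 2.2], there is an absolute constant $\beta$ such that $y$ is within $\beta D_{\rm II}(x,y)^2$ of $x+T_x$ whenever $D_{\rm II}(x,y)\le\omega$. So covers in $D_{\rm II}$ of radius $\min\{\omega,\sqrt{r\tau/\beta}\}$ give assumption 3. With monotone $\psi$, one may take
$$X=\mu_{\rm III}\psi_{\rm III}^d+\mu_{\rm II}\psi_{\rm II}^d\big(\omega^{-d}+(\beta/\tau)^{d/2}\big),$$
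where each $\psi$ is evaluated at the radius belonging to $r=1$. (The exponent $d/2$ is also the one produced by equation (8) of [Cla08].)

No $d\log(1/\epsilon)$ term appears. Evaluating each $\psi$ at the radius belonging to $r=\epsilon$ costs a factor $\epsilon^{-d}$ in $X$, which restores that term.

### 4.4 The Main Result

**Theorem 1.4, restated.** *A closed $d$-manifold is $\epsilon$-embedded with probability at least $1-\delta$ by a $k$-map with*
$$k=O\big(\epsilon^{-2}\big(d+\log(2+K^d+E)+\log\tfrac1\delta\big)\big).$$
*For preserving only the lengths of curves, $E$ can be omitted.*

*Proof.* Apply Theorem 4.5 with $\tau=\infty$. By Lemma 4.1 we may take $X=(96K)^d$, which is at least $1$ by Lemma 3.2(b). By Lemma 4.3 we may take $N\le2^{25d+3}(E+K^{3d})$. Then
$$\log(X+N)=O\big(d+\log(2+K^d+E)\big).$$

For lengths of curves, Lemmas 4.1 and 2.2 show that the unit tangent vectors have squared width $O(d+\log X)$. By Lemma 2.1 they are $\epsilon$-isometrized, with the required probability, for the stated $k$. Integrating the speed shows that every rectifiable curve on $\mathcal M$ then keeps its length within a factor $1\pm\epsilon$. ∎

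*Proof of Theorem 1.3.* Define $\bar\kappa$ by $\bar\kappa^{2d}\mu(\mathcal M)=\int\kappa^{2d}d\mu$. Markov's inequality gives
$$\mu\{\kappa>t\}^{1/d}\le\mu(\mathcal M)^{1/d}\min\{1,(\bar\kappa/t)^2\}.$$
So $K\le2\mu(\mathcal M)^{1/d}\bar\kappa$, that is, $K^{2d}\le4^d\mu(\mathcal M)\int\kappa^{2d}d\mu$. Substitute this in Theorem 1.4. ∎

## 5 Concluding Remarks

The proof bounds the Gaussian width of the unit chords. Theorem 1.4 therefore also holds for scaled matrices with independent isotropic subgaussian rows, with a constant depending on the subgaussian norm [Dir16, Corollary 4.10].

Manifolds with boundary, which are covered by the reach bound of [IST21], are not treated here. Formula (1) would acquire a boundary term, and further integrals would be needed.

The lower bounds are worst-case statements, and $K$ and $E$ do not determine the projection dimension of every individual manifold. For example, both can be large for a hypersurface, although it lies in an affine subspace of dimension $d+1$.

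## A Lower Bounds

This appendix proves Theorem 1.5. Positive constants $c_d$ and $C_d$ depend only on $d$ and may change from line to line.

Multiplying $y_1$ by a radial cutoff and a small absolute constant $s>0$ gives a smooth function $f_0$ on $\mathbb R^d$ with
$$f_0(y)=sy_1\ \text{ for }\|y\|\le\tfrac12,\qquad f_0(y)=0\ \text{ for }\|y\|\ge1,\qquad\|\nabla f_0\|\le\tfrac12,\qquad\|\nabla^2f_0\|\le1 .$$

Let $\mathcal M_0\subset\mathbb R^d\times\mathbb R$, with coordinates $(y,z)$, be the unit sphere with two small polar caps smoothly and symmetrically flattened. It contains two flat discs, at heights $\pm z_0$ with $z_0>1/2$, and $y$ is a local coordinate wherever $z\ne0$. On the sphere, geodesic distance is at most $\pi/2$ times Euclidean distance. Taking $\mathcal M_0$ sufficiently $C^1$-close to the sphere keeps this ratio at most $1.6$.

**Lemma A.1.** *Let $e_0,\dots,e_n$ be orthonormal, with $n\ge n_0$. If each vector $e_0+se_i$, for $1\le i\le n$, is parallel to a chord or a tangent vector of a closed manifold, then that manifold is $n$-hard.*

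*Proof.* Unit tangent vectors are limits of unit chords, so an $\epsilon$-embedding must $\epsilon$-isometrize all $n$ vectors. No closed manifold embeds in a line, so assume $k\ge2$.

As $m\to\infty$, the images of $e_0,\dots,e_n$ under a $k$-map converge jointly in distribution, in a random orthonormal basis of its range, to $g_0/\sqrt k,\dots,g_n/\sqrt k$. Here the $g_i$ are independent standard Gaussian vectors in $\mathbb R^k$. The success event is closed, and only finitely many $k$ are at issue. So it suffices to show that the limiting success probability is below $1/2$ when $k<c\epsilon^{-2}\log n$.

Condition on $g_0$ and on the components $\gamma_i$ of the other $g_i$ along $g_0$. Then
$$\|g_0+sg_i\|^2=(\|g_0\|+s\gamma_i)^2+s^2Y_i,$$
where the $Y_i$ are independent $\chi^2$ variables with $\nu=k-1$ degrees of freedom. Success confines each $Y_i$ to an interval of length $\ell=4\epsilon k(1+s^2)/s^2$. For small $\epsilon_0$ we have $\ell\le\nu/2$. Such an interval misses one of the tails $\{Y_i\le\nu-\ell\}$ and $\{Y_i\ge\nu+\ell\}$.

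By Stirling's formula, the $\chi^2$ density at $\nu(1+t)$ is at least $\nu^{-1/2}e^{-O(1+\nu t^2)}$ for $|t|\le3/4$. Integrating over an interval of length $\sqrt\nu/4$ shows that each tail has probability at least $e^{-O(1+\epsilon^2k)}$. For small $c$ and large $n_0$, this is at least $n^{-1/2}$. The success probability is then at most $(1-n^{-1/2})^n<1/2$. ∎

The next lemma builds hard manifolds within any prescribed curvature distribution of large Lorentz norm, apart from the curvature of the base.

**Lemma A.2.** *Let $n\ge n_0$, and let $\lambda:(0,\infty)\to[0,\infty)$ be nonincreasing, with $(\int_0^\infty\lambda^{1/d}dt)^d>2n$. There is a smooth $n$-hard closed $d$-manifold with $E=0$ and*
$$\mu\{\kappa>t\}\le\lambda_0(t)+\lambda(t)\qquad\text{for all }t>0,$$
*where $\lambda_0(t)$ is the measure of $\{\kappa>t\}$ on some dilate of $\mathcal M_0$.*

*Proof.* Put $R(t):=(\lambda(t)/(2n))^{1/d}$. For $j\in\mathbb Z$, put $t_j:=\sup\{t:R(t)\ge2^j\}$, with $\sup\emptyset=0$. Since $R(t)\le\sum_{j:\,2^j\le R(t)}2^j$, we have $\sum_j2^jt_j\ge\int R\,dt>1$. Choose weights $0\le\alpha_j\le2^jt_j$ with sum $1$, only finitely many of them nonzero. Set
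$$f(y):=\sum_j\alpha_j2^jf_0(2^{-j}y).$$
Then $f$ has compact support, $\|\nabla f\|\le1/2$, and $\partial_1f(0)=s$.

The Hessian of the $j$th term vanishes outside the annulus $2^{j-1}<\|y\|<2^j$, and has norm at most $t_j$ on it. So if $\|\nabla^2f(y)\|>t$, then $y$ lies in an annulus with $t_j>t$, and $\|y\|<2^j\le R(t)$.

Dilate $\mathcal M_0$ until the interior of its top disc holds $n$ disjoint translates of the support of $f$. Over the $i$th translate, replace the disc by the graph of $f$ in a new coordinate direction $e_i$.

On such a graph, $\kappa\le\|\nabla^2f\|$, and volume is enlarged by a factor of less than $2$. The bumps therefore add at most $2nR(t)^d=\lambda(t)$ to $\mu\{\kappa>t\}$.

Lengths grow by a factor of at most $\sqrt5/2$, and chords do not shrink. Since $1.6\sqrt5/2<2$, there are no bottleneck pairs. Finally, if $e_0$ is the direction of $y_1$, each $e_0+se_i$ is a tangent vector. Lemma A.1 applies. ∎

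*Proof of Theorem 1.5.* (a) Take $\lambda(t)=3n$ for $t<1$, and $\lambda(t)=0$ otherwise. By scale invariance, $\int\lambda_0^{1/d}dt\le C_d$. So $K\le C_d+(3n)^{1/d}$.

(c) Take $\lambda(t)=(t\log t)^{-d}$ for $t\ge2$, and $\lambda(t)=\lambda(2)$ for $t<2$. Then $\int\lambda^{1/d}dt=\infty$, so Lemma A.2 applies for every $n\ge n_0$. For $d\ge2$,
$$\int\kappa^d\,d\mu\le d\int_0^\infty t^{d-1}\big(\lambda_0(t)+\lambda(t)\big)\,dt\le C_d .$$

(b) Place $n$ disjoint balls of radius $r=c_dn^{-1/d}\le1$ in the top disc of $\mathcal M_0$, with centers $(p_i,z_0)$. Choose a smooth map $f:\mathcal M_0\to\mathbb R^n$ that is supported in these balls and has $f(p_i,z_0)=2z_0se_i$, with first and second derivatives bounded by $C_d/r$ and $C_d/r^2$. Fix a smooth function $\zeta$ with $\zeta(z)=z$ for $|z|\le1/4$ and $\zeta(z)=0$ for $|z|\ge1/2$. Let $\mathcal M$ be the image of $\mathcal M_0$ under
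$$\Phi(y,z):=\big(y,\ \zeta(z),\ r^2z,\ r^2f(y,z)\big).$$

The first two components form a fixed immersion. The first and second derivatives of $\Phi$ are bounded by $C_d$, and $\|\Phi(x)-\Phi(x')\|\ge r^2\|x-x'\|$. So $\Phi$ is an embedding, and $\mu(\mathcal M)$, $\max\kappa$ and $K$ are all at most $C_d$.

A geodesic of length at most $1/\max\kappa$ turns by at most one radian, so its length is less than twice its chord. A bottleneck pair $\Phi(x),\Phi(x')$ therefore has geodesic distance at least $c_d$. This forces $\|x-x'\|\ge c_d$, and so $\|\Phi(x)-\Phi(x')\|\ge c_dr^2$. Hence $E\le C_dr^{-4d}\le C_dn^4$.

Let $e_0$ be the direction of the third component of $\Phi$. Then
$$\Phi(p_i,z_0)-\Phi(p_i,-z_0)=2z_0r^2(e_0+se_i),$$
and Lemma A.1 applies. ∎

**The example of the introduction.** Let $e_0$ be the direction of $y_1$. For small $r$, place the bumps $rf_0((y-3ire_0)/r)\,e_i$, for $i=1,\dots,n$, on the top disc of $\mathcal M_0$. As in Lemma A.2, the result is $n$-hard for $n\ge n_0$, and has $E=0$ and $K\le C_d+(2n)^{1/d}$, whatever $r$ is.

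Its tangent spaces turn by a fixed angle within distance $O(r)$, so its reach is $O(r)$. It also has the chord $r(3e_0-\frac s2e_1+\frac s2e_2)$. This chord makes at least a fixed positive angle with every tangent vector, since no tangent vector has nonzero components along both $e_1$ and $e_2$. So for small $\epsilon$, the threshold $\tau$ of Theorem 1.1 is $O(r)$ too.

The spherical part of the manifold does not change with $r$, so $\mu(\mathcal M)$ and $\mu_{\rm II}\psi_{\rm II}^d$ stay bounded below. The bounds of Theorems 1.1 and 1.2 therefore diverge as $r\to0$, while the bound of Theorem 1.4 stays bounded.
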